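\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vp}{\varphi}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\KB}{\mathbf{KB}}
\newcommand{\KDB}{\mathbf{KDB}}
\newcommand{\KTB}{\mathbf{KTB}}

\begin{document}

\title{Complexity of single-variable fragments of modal logics between
  K and KTB: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Rybakov and Shkatov proved that every modal logic between $\K$ and
  $\KTB$, the logic of reflexive and symmetric frames, has a
  PSPACE-hard single-variable fragment.  Their proof represents each
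  variable by its own chain of worlds, recognized by a pattern of
  truth values.  We give a shorter proof, in which each variable is
  represented by one world, and these worlds lie on a common path
  with a constant valuation.  The only result assumed for the lower
  bound is Ladner's theorem that $\K$ is PSPACE-hard.  The argument
  also yields polynomial-time embeddings of $\K$, $\T$, $\KB$, and
  $\KTB$ into their single-variable fragments.
\end{abstract}

\noindent\textsc{Keywords:} modal logic, symmetric frames,
single-variable fragments, PSPACE-hardness

\section{Introduction}

Bounding the number of variables makes the modal logic $\mathbf{S5}$
decidable in polynomial time, but leaves $\K$, $\T$, and $\mathbf{S4}$
PSPACE-hard, even when the bound is one~\cite{Halpern95}; for $\K$ and
$\mathbf{K4}$, no variables are needed at all~\cite{ChRyb03}.
Symmetric frames were brought into this picture by Rybakov and
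Shkatov~\cite{RSh19}, who showed that one variable suffices for
PSPACE-hardness throughout the interval $[\K, \KTB]$, and that $\K$,
$\KB$, and $\KTB$ embed into their single-variable fragments.  They
later extended the embeddings to products of logics~\cite{RSh22}.  A
simplified form of that construction~\cite{ARSh21} deals with $\T$ in
place of $\KTB$, using a directed chain for each variable.  The
interval $[\K, \KTB]$ is treated again
in~\cite[Section~2.2.5]{Ryb25}.

The proof in~\cite{RSh19} follows Halpern's method~\cite{Halpern95}:
new worlds are attached to a model, and the variable $p_i$ is replaced
by a formula, in a single variable $p$, saying that the $i$th
attachment is accessible.  The difficulty is to tell the attachments
apart when a walk may stand still, turn back, or pass through the
original model into another attachment.  For a formula with $n$
variables, this is done in~\cite{RSh19} with $n+1$ chains, made of
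blocks of increasing length and having $\Theta(n^3)$ worlds in all,
and with an analysis of the walks leading from one block to the next.

We prove the same theorems by attaching a single path
$c_0, \ldots, c_n$ and joining $c_i$ to the worlds where $p_i$ is
true.  The variable $p$ is true on the original model and false on the
whole path.  A walk through worlds where $p$ is false cannot leave the
path, and standing still or turning back does not affect which worlds
it reaches in \emph{at most} $i$ steps.  So $c_i$ is identified by its
distance from $c_0$, and there are no patterns to recognize.  We also
replace the encoding of quantified Boolean formulas in~\cite{RSh19}
with a direct reduction from $\K$; thus we need only the statement of
Ladner's theorem, and not its proof.

Several ingredients are borrowed.  Recording truth values by edges to
attachments shared by all worlds, and relativizing boxes to the
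original worlds, are both done in~\cite{RSh19}.  Marking the original
worlds by $p$ and letting positions on a chain stand for variables
goes back to Blackburn and Spaan~\cite{BS93}, in the setting of
directed frames.  Formulas that pick out successive worlds of a path
are familiar from the study of extensions of $\KTB$; see,
e.g.,~\cite{Kos06}.  Our contribution is the observation that one
shared path with a constant valuation is enough.

Section~\ref{sec:prelim} fixes notation and reduces $\K$ to the logics
in $[\K, \KTB]$, with no bound on the number of variables.
Section~\ref{sec:main} eliminates all variables but one and proves the
main theorem.  Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}
\label{sec:prelim}

Formulas are built from the variables $p, p_1, p_2, \ldots$ using
$\bot$, $\to$, and $\Box$; the connectives $\neg$, $\wedge$, and
$\Diamond$ are the standard abbreviations.  A model
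$\M = \langle W, R, V \rangle$ consists of a frame, i.e., a non-empty
set $W$ of worlds with a binary relation $R$, and a valuation $V$
sending variables to subsets of $W$.  If $xRy$, we say that $x$
\emph{sees} $y$.  Truth at a world, written $\M, x \models \vp$, has
its usual meaning; in particular, $\Box \vp$ is true at $x$ when $\vp$
is true at all the worlds that $x$ sees.

The logics $\K$, $\T$, $\KB$, $\KDB$, and $\KTB$ consist of the
formulas true at all worlds of all models whose relation is,
respectively, arbitrary; reflexive; symmetric; serial and symmetric;
reflexive and symmetric.  For each of these logics $L$, we call the
corresponding models \emph{$L$-models}.  The interval $[\K, \KTB]$
consists of all logics $L$, Kripke-complete or not, with
$\K \subseteq L \subseteq \KTB$.  The \emph{single-variable fragment}
of $L$ is the set of formulas in $L$ with no variable other than $p$.
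A set of formulas is PSPACE-hard if its membership problem is.

\begin{theorem}[Ladner~\cite{Ladner77}]
  \label{thm:ladner}
  The logic $\K$, with no bound on the number of variables, is
  {\rm PSPACE}-hard.
\end{theorem}

Renaming variables takes polynomial time and does not affect
membership in a logic.  We therefore assume that the variables of a
formula $\vp$ given as input to a reduction are $p_1, \ldots, p_n$,
for some $n$.

We first transfer hardness from $\K$ to the whole interval.  The
device, due to Ladner, is to mark the levels of a model by fresh
variables; for a similar translation indexed by depth,
see~\cite{AGHR00}.

\begin{lemma}
  \label{lem:levels}
  There is a polynomial-time computable map $f$ such that
  $\vp \in \K$ implies $f(\vp) \in \K$, and $\vp \notin \K$ implies
  $f(\vp) \notin \KTB$.
\end{lemma}

\begin{proof}
  Write $q_d$ for $p_{n+d}$, where $d \geqslant 1$.  For
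  $d \in \nat = \{0, 1, \ldots\}$, define $f_d$ on the subformulas of
  $\vp$ by
  \begin{align*}
    f_d(p_i) &= p_i, &
    f_d(\psi \to \chi) &= f_d(\psi) \to f_d(\chi), \\
    f_d(\bot) &= \bot, &
    f_d(\Box \chi) &= \Box (q_{d+1} \to f_{d+1}(\chi)).
  \end{align*}
  Let $f(\vp) = f_0(\vp)$.  This inserts one variable and one
  implication per box, so $f$ is computable in polynomial time.

  Suppose that $f(\vp)$ is false at a world $w$ of
  $\M = \langle W, R, V \rangle$.  Define a model $\M'$ on
  $W \times \nat$: the world $(x, d)$ sees exactly the worlds
  $(y, d+1)$ such that $xRy$ and $\M, y \models q_{d+1}$, and the
  value of $p_i$ is $V(p_i) \times \nat$.  By induction on a
  subformula $\psi$ of $\vp$, for all $x$ and $d$,
  \[
    \M', (x, d) \models \psi \iff \M, x \models f_d(\psi).
  \]
  Indeed, the atomic and Boolean cases are immediate, and for
  $\psi = \Box \chi$ both sides say that $\M, y \models f_{d+1}(\chi)$
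  whenever $xRy$ and $\M, y \models q_{d+1}$.  Hence $\vp$ is false at
  $(w, 0)$, and $\vp \notin \K$.

  Suppose now that $\vp$ is false at a world $w$ of
  $\M = \langle W, R, V \rangle$.  Define a $\KTB$-model $\M''$ on
  $W \times \nat$: its relation is the reflexive and symmetric closure
  of
  \[
    \{ \langle (x, d), (y, d+1) \rangle : xRy,\ d \in \nat \},
  \]
  the value of $p_i$ is $V(p_i) \times \nat$ for $i \leqslant n$, and
  the value of $q_d$ is $W \times \{d\}$.  The pairs added by the
  closure do not increase the second coordinate.  So the worlds that
  are seen by $(x, d)$ and satisfy $q_{d+1}$ are exactly the
  $(y, d+1)$ with $xRy$.  This is the box case of an induction giving,
  for all subformulas $\psi$ of $\vp$ and all $x$ and $d$,
  \[
    \M'', (x, d) \models f_d(\psi) \iff \M, x \models \psi;
  \]
  the other cases are again immediate.  Hence $f(\vp)$ is false at
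  $(w, 0)$, and $f(\vp) \notin \KTB$.
\end{proof}

\section{Complexity of single-variable fragments}
\label{sec:main}

Define formulas $\delta_i$, for $i \geqslant 0$, and $\beta_i$, for
$i \geqslant 1$, by
\[
  \delta_0 = \neg p \wedge \Box \neg p, \qquad
  \delta_{i+1} = \neg p \wedge \Diamond \delta_i, \qquad
  \beta_i = \Diamond (\delta_i \wedge \neg \delta_{i-1}).
\]
Translate formulas in $p_1, \ldots, p_n$ into formulas in $p$ by
\[
  p_i^* = \beta_i, \qquad
  \bot^* = \bot, \qquad
  (\psi \to \chi)^* = \psi^* \to \chi^*, \qquad
  (\Box \chi)^* = \Box (p \to \chi^*),
\]
and put
\[
  e(\vp) = p \to \vp^*.
\]
As $\beta_i$ has length $O(i)$, the formula $e(\vp)$ is at most
quadratic in the length of $\vp$ and is computable in polynomial time.

Say that a model $\N$ \emph{codes} a model $\M$ if
\begin{itemize}
\item[(a)] the frame of $\M$ is the restriction of the frame of $\N$
  to the worlds of $\N$ where $p$ is true;
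\item[(b)] $\M, x \models p_i \iff \N, x \models \beta_i$, for every
  world $x$ of $\M$ and $1 \leqslant i \leqslant n$.
\end{itemize}

\begin{lemma}
  \label{lem:coding}
  If $\N$ codes $\M$, then
  $\M, x \models \psi \iff \N, x \models \psi^*$, for every world $x$
  of $\M$ and every formula $\psi$ in $p_1, \ldots, p_n$.
\end{lemma}

\begin{proof}
  Induction on $\psi$.  The case of a variable is~(b), and the Boolean
  cases are immediate.  The box case holds because, by~(a), the worlds
  that $x$ sees in $\M$ are exactly the worlds satisfying $p$ that $x$
  sees in $\N$.
\end{proof}

\begin{lemma}
  \label{lem:path}
  Let $L \in \{\K, \T, \KB, \KTB\}$, and let $\M$ be an $L$-model in
  which each of $p_1, \ldots, p_n$ is true at some world.  Then some
  $L$-model codes $\M$.
\end{lemma}

\begin{proof}
  Let $\M = \langle W, R, V \rangle$.  To obtain $\N$, add new worlds
  $c_0, \ldots, c_n$ to $W$, make $p$ true exactly on $W$, and add to
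  $R$ the following pairs (see Figure~\ref{fig:path}):
  \begin{itemize}
  \item $\langle c_i, c_j \rangle$, whenever $|i - j| \leqslant 1$;
  \item $\langle x, c_i \rangle$ and $\langle c_i, x \rangle$,
    whenever $1 \leqslant i \leqslant n$ and $x \in V(p_i)$.
  \end{itemize}
  Every new world sees itself and the set of new pairs is symmetric,
  so $\N$ is an $L$-model.  Condition~(a) holds by construction.

  For~(b), we show by induction on $i \leqslant n$ that
  \begin{center}
    $\delta_i$ is true in $\N$ exactly at $c_0, \ldots, c_i$.
  \end{center}
  Because of its conjunct $\neg p$, no $\delta_i$ is true at a world
  of $W$.  The world $c_0$ sees no world of $W$, whereas every other
  $c_j$ does, since $V(p_j) \ne \varnothing$.  So $\delta_0$ is true
  exactly at $c_0$.  If the claim holds for $i < n$, then
  $\delta_{i+1}$ is true at $c_j$ exactly when $c_j$ sees one of
  $c_0, \ldots, c_i$, that is, when $j \leqslant i + 1$.

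  It follows that, for $1 \leqslant i \leqslant n$, the formula
  $\delta_i \wedge \neg \delta_{i-1}$ is true exactly at $c_i$.  Thus
  $\beta_i$ is true at $x \in W$ exactly when $x$ sees $c_i$, that is,
  when $x \in V(p_i)$.
\end{proof}

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[world/.style={circle,draw,thick,inner sep=1.8pt}]
    \foreach \i in {0,1,2,3}
      \node[world,label=above:{$c_{\i}$}] (c\i) at (2*\i,2) {};
    \draw (c0) -- (c1) -- (c2) -- (c3);
    \node[world,label=below:{$p_1$}] (x) at (2,0.3) {};
    \node[world,label=below:{$p_1,p_3$}] (y) at (4,0.3) {};
    \node[world,label=below:{$p_2,p_3$}] (z) at (6,0.3) {};
    \draw (x) -- (y) -- (z);
    \draw (x) -- (c1);
    \draw (y) -- (c1);
    \draw (y) -- (c3);
    \draw (z) -- (c2);
    \draw (z) -- (c3);
    \draw[dashed,rounded corners] (1.2,-0.55) rectangle (6.9,0.75);
    \node at (0.6,0.1) {$\M$};
    \node at (8.1,2) {$p$ false};
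    \node at (8.1,0.1) {$p$ true};
  \end{tikzpicture}
  \caption{A model $\N$ for $n = 3$, with loops omitted.  Below each
    world of $\M$ are the variables true at it in $\M$.}
  \label{fig:path}
\end{figure}

\begin{theorem}
  \label{thm:embedding}
  Let $L \in \{\K, \T, \KB, \KTB\}$.  Then $\vp \in L$ if, and only
  if, $e(\vp) \in L$.  Thus $e$ is a polynomial-time embedding of $L$
  into its single-variable fragment.
\end{theorem}

\begin{proof}
  Let $e(\vp)$ be false at a world $w$ of an $L$-model $\N$, so that
  $p$ is true and $\vp^*$ is false at $w$.  Take (a) and~(b) as the
  definition of a model $\M$, with the remaining variables false
  everywhere.  It contains $w$, and it is an $L$-model, because
  restriction preserves both reflexivity and symmetry.  By
  Lemma~\ref{lem:coding}, $\M, w \not\models \vp$.

  Conversely, let $\vp$ be false at a world $w$ of an $L$-model $\M$.
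  Add to $\M$ a world that is related to itself only and at which all
  variables are true.  The result is an $L$-model in which $\vp$ is
  still false at $w$.  By Lemma~\ref{lem:path}, it is coded by an
  $L$-model $\N$.  Then $\N, w \models p$ and, by
  Lemma~\ref{lem:coding}, $\N, w \not\models \vp^*$.  Hence
  $\N, w \not\models e(\vp)$.
\end{proof}

The main theorem of~\cite{RSh19} follows by composing the two
translations.

\begin{theorem}
  \label{thm:main}
  Every logic $L$ with $\K \subseteq L \subseteq \KTB$ has a
  {\rm PSPACE}-hard single-variable fragment.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:levels} and Theorem~\ref{thm:embedding},
  \[
    \begin{array}{lclclcl}
      \vp \in \K & \Longrightarrow & f(\vp) \in \K
      & \Longrightarrow & e(f(\vp)) \in \K
      & \Longrightarrow & e(f(\vp)) \in L, \\[3pt]
      \vp \notin \K & \Longrightarrow & f(\vp) \notin \KTB
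      & \Longrightarrow & e(f(\vp)) \notin \KTB
      & \Longrightarrow & e(f(\vp)) \notin L.
    \end{array}
  \]
  So $e \circ f$ is a polynomial-time reduction of $\K$ to the
  single-variable fragment of $L$, and Theorem~\ref{thm:ladner}
  applies.
\end{proof}

Since $\T$, $\KB$, $\KDB$, and $\KTB$ are decidable in polynomial
space~\cite{Ladner77,ChenLin94}, we also recover the following.

\begin{corollary}
  Each of $\T$, $\KB$, $\KDB$, and $\KTB$ has a {\rm PSPACE}-complete
  single-variable fragment.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

We have obtained the hardness and embedding theorems of~\cite{RSh19}
from a coding that adds $n + 2$ worlds to a model and replaces $p_i$
with a formula of length $O(i)$.  What has to be checked about the
added path is a single fact: $\delta_i$ is true exactly at
$c_0, \ldots, c_i$.  The reduction $e \circ f$ does not depend on $L$,
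and no closure property of $L$ was used in Theorem~\ref{thm:main},
which therefore holds for arbitrary sets of formulas between $\K$ and
$\KTB$.

Unless $\mathrm{P} = \mathrm{PSPACE}$, the remaining variable cannot
be removed for the interval as a whole.  In a reflexive model, a
variable-free formula has at every world the truth value of the
Boolean formula obtained by deleting its boxes, so the variable-free
fragment of $\KTB$ is decidable in polynomial time.

\end{document}
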